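# Informed Utility Design of Greedy Algorithms: Static Weights and Prices Cannot Beat One Half in Adversarial Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In submodular resource allocation games, well-designed utilities secure half of the optimal welfare after one round of best responses, and a $1-1/e$ fraction at equilibrium. These guarantees concern a designer who does not know the game. We ask what one round can achieve when the designer knows the whole game and has unlimited computing power. The designer must offer all agents the same resource rewards, and the order of play and the tie-breaking are chosen in response to the design.

We show that no reweighting of the resources lets the greedy algorithm guarantee more than $1/2$. Consequently, the guarantee of $1/2$ for static item prices with fractionally subadditive (XOS) buyers is optimal even under complete information. For arbitrary load-dependent rules, tailored to each resource, we place the optimal guarantee between $1/2$ and $(1+e^{-2})/2\approx0.568$. If rewards may be revised between moves, the optimal guarantee is exactly the Poisson concavity ratio, which is $1-C/e$ for welfare rules of curvature at most $C$.

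## I. Introduction

A standard way to coordinate a multi-agent system is to give each agent a local objective and let the agents optimize in turn. In *resource allocation games* [3], this amounts to choosing the reward that each resource offers its users. For submodular welfare of curvature $C$, suitable rewards make every Nash equilibrium achieve a $1-C/e$ fraction of the optimum [4], [5].

Since equilibria can be slow to reach, Konda, Chandan, Grimsman and Marden [1] optimized the rewards for a *one-round walk*, in which each agent moves once. They found that the best guarantee is $1-C/2$, and that no fixed number of further rounds improves it (see also [2]). Their designer, however, commits to the rewards without seeing the game, and their worst-case games are built afterwards to defeat those rewards. An operator who knows the sensors and targets of a deployment is not in that position. This leaves a basic question: is the gap between $1-C/2$ and $1-C/e$ the cost of moving only once, or the cost of not knowing the game?

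We therefore let the designer see the entire game and treat every resource separately. Only the order of play and the tie-breaking remain outside its control. Our results are the following.

- Theorem 1 gives explicit set covering games in which every choice of resource weights leaves the greedy algorithm at efficiency $1/2+o(1)$ in some order. Corollary 1 deduces that static item prices cannot guarantee more than half of the optimal welfare for XOS buyers, even when all valuations are known.
- Theorem 2 allows each resource an arbitrary load-dependent rule. The optimal guarantee is then at most $1-C(1-e^{-2})/2$, which is below $1-C/e$ for all $C>0$. We do not determine the exact value for this class.
- Theorem 3 lets the designer revise the rewards between moves, without knowing who moves next. It determines the optimal guarantee for every set of submodular welfare rules. In particular, one round then achieves $1-C/e$ in every order.

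The closest earlier work is on posted prices. Feldman, Gravin and Lucier [6] proved that static item prices secure half of the optimal welfare for XOS buyers in any order. That factor is tight when valuations are random, but the example relies on the seller's uncertainty. Under complete information, Cohen-Addad, Eden, Feldman and Fiat [7] gave an upper bound of $2/3$, and showed that dynamic prices are optimal for unit-demand buyers. The smallest earlier upper bound we know for XOS buyers is $1-1/e$, due to Ezra, Feldman, Roughgarden and Suksompong [8]. Eden, Feige and Feldman [9] took up the question of beating $1/2$, and obtained more than $0.51$ for unit-demand buyers with binary values. Corollary 1 answers that question negatively for the class treated in [6].

Incentives tailored to an instance have also been studied in cost-minimizing congestion games, by Bilò and Vinci [10] and by Paccagnan and Gairing [11]. The ratio in Theorem 3 was introduced by Barman, Fawzi and Fermé [12] for centralized approximation of concave coverage. Ideas borrowed for the proofs are credited where they appear.

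## II. Model

A resource allocation game $G$ has agents $\mathcal I=\{1,\dots,n\}$, a finite resource set $\mathcal R$, and nonempty action sets $\mathcal A_i\subseteq2^{\mathcal R}$. The welfare of a joint action $a$ is
$$
W(a)=\sum_{r\in\mathcal R}w_r(|a|_r),
$$
where $|a|_r$ counts the agents that select $r$. We assume that the optimal welfare is positive.

**Definition 1 (Submodularity and curvature).** A welfare rule $w$ is *submodular* if it is nondecreasing and concave, with $w(0)=0<w(1)$. Its *curvature* is $1-\lim_{j\to\infty}(w(j+1)-w(j))/w(1)$.

All welfare rules below are submodular. We write $\mathcal W_C$ for those of curvature at most $C$, and $w_{\rm sc}(j)=\min\{j,1\}$ for the *set covering* rule. Play proceeds as follows.

> **Algorithm 1 (One-round walk).** Start with no resource selected. Until every agent has moved:
> 1. The design posts a reward $\rho_r\ge0$ on each resource.
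> 2. An adversary picks an agent $i$ that has not moved.
> 3. Agent $i$ selects an action $a_i\in\mathcal A_i$ maximizing $\rho(a_i)=\sum_{r\in a_i}\rho_r$.

**Definition 2 (Informed designs).** We consider three nested classes of designs, each chosen with full knowledge of $G$.

- A *weighted greedy* design fixes weights $p_r\ge0$ and offers the $j$-th user of $r$ the reward $p_r\,(w_r(j)-w_r(j-1))$.
- A *static* design fixes an arbitrary rule $u_r$ for each resource and offers its $j$-th user the reward $u_r(j)\ge0$. The rules need not be monotone.
- An *adaptive* design posts rewards that are an arbitrary function of who has moved and what they selected.

For a design $\mathcal U$, let $\mathrm{Eff}(G,\mathcal U)$ be the least value of $W(a)/\max_{a'}W(a')$ over all outcomes $a$ of Algorithm 1. As in [1], this includes every way of breaking ties. For a set $\mathcal W$ of welfare rules, define
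$$
\mathrm{Eff}^*_{\rm wg}(\mathcal W)=\inf_G\ \sup_{\mathcal U}\ \mathrm{Eff}(G,\mathcal U),\tag{1}
$$
where $G$ ranges over games with rules in $\mathcal W$ and $\mathcal U$ over weighted greedy designs. Define $\mathrm{Eff}^*_{\rm st}$ and $\mathrm{Eff}^*_{\rm ad}$ likewise for static and adaptive designs. In [1], the supremum over designs is taken outside the infimum over games.

The order must be unknown for the question to be interesting. In a set covering game with a known order, fix an optimal joint action and a number $M>|\mathcal R|$. Give weight $M^{-i}$ to the resources that it first covers at move $i$, and weight zero to those it never covers. By induction, all resources of weight $M^{-i}$ are covered after move $i$, so the walk is optimal.

Our adversary sees the posted rewards. We make no claim about randomized designs facing an order that is fixed in advance.

## III. Guarantees of Weighted Greedy Designs

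For set covering, the ordinary greedy algorithm is an optimal uninformed design, with efficiency $1/2$ [1]. An informed designer would naturally discount the resources that tempt agents away from their optimal actions. This does beat $1/2$ when actions are single resources of equal value [9]. The following game shows that it fails in general.

**Definition 3 (The game $G_d$).** For $d\ge2$, let $X=\mathbb F_2^d\setminus\{0\}$, and for $c\in X$ let
$$
X_c=\{x\in X:\ c\cdot x=1\}.
$$
The resources form $m=4^d$ disjoint copies of $X$, called *territories*, and all have the rule $w_{\rm sc}$. A *half* is a copy of some $X_c$ in some territory. Each territory has one *owner*, who may select that whole territory or any half in any territory. There are also $2^{d-1}+1$ *free agents*, who may select any half.

The sets $X_c$ form the Hadamard code, which is familiar from gap examples for set cover and subadditive valuations [13], [14].

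**Theorem 1.** *Every weighted greedy design $\mathcal U$ satisfies*
$$
\mathrm{Eff}(G_d,\mathcal U)\le\tfrac12+2^{1-d}.\tag{2}
$$
*Hence $\mathrm{Eff}^*_{\rm wg}(\mathcal W)=1/2$ for every set $\mathcal W$ of submodular rules that contains $w_{\rm sc}$.*

The game has size polynomial in $n$, and the bound is $1/2+O(n^{-1/2})$.

The bad order is a chain reaction. An owner who has just lost half of its territory prefers half of somebody else's, and that owner moves next. The designer could try to stop the chain by making the remains of old territories attractive. The linearity of the code prevents this: under any weights, the second half taken greedily from a territory is worth at most half as much as the first.

The same game settles a question about markets. Buyers arrive one at a time, and each buys a bundle of unsold items that maximizes its value minus its price. Item prices are nonnegative and do not depend on the buyer. A valuation is *XOS* if it is a maximum of nonnegative additive functions. We call it *binary XOS* if it has the form $v_i(S)=\max_{a\in\mathcal A_i}|S\cap a|$.

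**Corollary 1.** *Suppose the seller knows all valuations, and the order and tie-breaking are adversarial. The largest fraction of the optimal welfare that static item prices guarantee in every XOS market is exactly $1/2$. The same holds for binary XOS markets.*

## IV. Guarantees of Static Designs

A general static design is more powerful than a reweighting. For instance, the constant rule $u_r\equiv1$ solves $G_d$ optimally, because a territory is larger than a half. A different construction shows that no static design closes the gap to the equilibrium guarantee. For a welfare rule $w$, write
$$
f_w(s)=\mathbb E\,w(\mathrm{Poi}(s)),
$$
where $\mathrm{Poi}(s)$ is a Poisson variable with mean $s$.

**Theorem 2.** *For every set $\mathcal W$ of submodular rules,*
$$
\mathrm{Eff}^*_{\rm st}(\mathcal W)\le\inf_{w\in\mathcal W}\ \inf_{z\in\{1,2,\dots\}}\ \frac1{w(z)}\int_0^1f_w(2zs)\,ds.\tag{3}
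$$
*In particular,*
$$
1-\frac C2\ \le\ \mathrm{Eff}^*_{\rm st}(\mathcal W_C)\ \le\ 1-\frac{C}{2}\left(1-e^{-2}\right).\tag{4}
$$

The lower bound in (4) is the uninformed guarantee of [1, Theorem 2]. Thus complete knowledge of the game recovers at most $52\%$ of the gap between $1-C/2$ and $1-C/e$. Large capacities do not remove the obstacle: for $w(j)=\min\{j,b\}$, taking $z=b$ in (3) gives at most $3/4$ for every $b$.

## V. Guarantees of Adaptive Designs

The gap disappears once the informed designer can revise its rewards.

**Theorem 3.** *For every set $\mathcal W$ of submodular rules,*
$$
\mathrm{Eff}^*_{\rm ad}(\mathcal W)=\inf_{w\in\mathcal W}\ \inf_{z\in\{1,2,\dots\}}\ \frac{f_w(z)}{w(z)},\tag{5}
$$
*and every game with rules in $\mathcal W$ has an adaptive design that achieves at least this value. In particular, $\mathrm{Eff}^*_{\rm ad}(\mathcal W_C)=1-C/e$.*

The right side of (5) is the Poisson concavity ratio of [12]. Here it is a barrier without any complexity assumption.

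Our design tracks a concave Poisson relaxation of the remaining problem, of the kind used for rounding in [15]. Posting the gradient at a maximizer of this relaxation is not enough. Suppose agent 1 can cover $r_1$ or $r_2$, while agent 2 can cover only $r_2$. The gradient is equal on the two resources, so agent 1 may take $r_2$, and the efficiency is $1/2$.

We instead post the gradient at a fixed point in which every agent is slightly biased *toward its most harmful actions*. Every true best response is then at least as good as the plan. This proves existence, and we make no claim about the time needed to compute the rewards.

**Corollary 2.** *In the setting of Corollary 1, suppose prices may be revised before each arrival, without knowledge of the next buyer. The largest fraction of the optimal welfare that can be guaranteed in every binary XOS market is exactly $1-1/e$.*

## VI. Illustrative Example

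Consider $4M$ sites, each with three points to be monitored. Each site has a sensor that can watch all three of its own points, or any two points of any one site. Three spare sensors can watch any two points of any one site. This is the structure of $G_2$ with more territories, and the optimum covers all $12M$ points.

Suppose the designer splits the sites into four types of $M$ sites each, with the following weights.

| Type | Weights | Best pair | Weight left after that pair |
|---|---|---|---|
| A | 8, 8, 8 | 16 | 8 |
| B | 3, 3, 3 | 6 | 3 |
| C | 3, 2, 2 | 5 | 2 |
| D | 2, 2, 2 | 4 | 2 |

The successive best pairs are worth $16$, $8$, $6$ and $5$, each value occurring $M$ times. A spare sensor moves first. The type D sensors follow, and each gives up its own site, worth $6$, for a pair worth at least $8$. Each type A sensor then moves just after its site is exhausted. The type B and type C sensors move just after their sites lose a pair.

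In these $4M$ moves no sensor watches its whole site, and only $7M$ points are covered. Three sensors remain, so the efficiency tends to $7/12$. The proof of Theorem 1 builds such an order for arbitrary weights.

## VII. Conclusion

With anonymous rewards and an adversarial order, ignorance of the game does not by itself explain the loss from a single round. Full knowledge does not improve the worst-case guarantee of $1/2$ for weighted greedy designs or for static XOS pricing. It also leaves general static designs strictly below the equilibrium guarantee whenever $C>0$. Combined with revisions between moves, it yields exactly the Poisson concavity ratio.

The exact value in (4) remains open. Corollary 1 also leaves open whether static prices can beat $1/2$ for the smaller class of submodular valuations.

## References

[1] R. Konda, R. Chandan, D. Grimsman, and J. R. Marden, "Optimal utility design of greedy algorithms in resource allocation games," arXiv:2204.10364, 2022.

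[2] R. Konda, R. Chandan, D. Grimsman, and J. R. Marden, "Best response sequences and tradeoffs in submodular resource allocation games," arXiv:2406.17791, 2024.

[3] J. R. Marden and A. Wierman, "Distributed welfare games," *Operations Research*, 2013.

[4] M. Gairing, "Covering games: Approximation through non-cooperation," *WINE*, 2009.

[5] R. Chandan, D. Paccagnan, and J. R. Marden, "Tractable mechanisms for computing near-optimal utility functions," arXiv:2102.04542, 2021.

[6] M. Feldman, N. Gravin, and B. Lucier, "Combinatorial auctions via posted prices," *SODA*, 2015.

[7] V. Cohen-Addad, A. Eden, M. Feldman, and A. Fiat, "The invisible hand of dynamic market pricing," *EC*, 2016.

[8] T. Ezra, M. Feldman, T. Roughgarden, and W. Suksompong, "Pricing multi-unit markets," *ACM Transactions on Economics and Computation*, 2020.

[9] A. Eden, U. Feige, and M. Feldman, "Max-min greedy matching," *APPROX*, 2019.

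[10] V. Bilò and C. Vinci, "Dynamic taxes for polynomial congestion games," *ACM Transactions on Economics and Computation*, 2019.

[11] D. Paccagnan and M. Gairing, "In congestion games, taxes achieve optimal approximation," *EC*, 2021.

[12] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," arXiv:2010.00970, 2020.

[13] V. V. Vazirani, *Approximation Algorithms*. Springer, 2001.

[14] K. Bhawalkar and T. Roughgarden, "Welfare guarantees for combinatorial auctions with item bidding," *SODA*, 2011.

[15] S. Dughmi, T. Roughgarden, and Q. Yan, "From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions," *STOC*, 2011.

[16] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Mathematical Programming Study*, 1978.

[17] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, 1998.

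## Appendix

The proofs are arranged as follows.

- (A) Theorem 1 is proved from a halving property of the Hadamard code.
- (B) A building block for the other two upper bounds is constructed.
- (C) Theorem 2 is proved.
- (D) Theorem 3 is proved.
- (E) The two corollaries on prices are derived.

*Notation.* Welfare rules are extended linearly between integers, so $w$ is concave and $w(1)$-Lipschitz. For $P\sim\mathrm{Poi}(s)$ we have
$$
f_w'(s)=\mathbb E[w(P+1)-w(P)].
$$
This is nonnegative and nonincreasing in $s$, so $f_w$ is nondecreasing and concave. The same holds with $w(y+\cdot)$ in place of $w$.

### A. Proof of Theorem 1

Put $\delta=2^{1-d}$.

**Lemma 1.** *Let $\mu$ assign nonnegative weights to $X$, and let $X_c$ be a half of maximum weight $h$. Then:*

*(i) $\mu(X)\le(2-\delta)h$, and hence $\mu(X\setminus X_c)\le(1-\delta)h$;*

*(ii) $\mu(X_{c'}\setminus X_c)\le h/2$ for every $c'\in X$.*

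*Proof.* Every point lies in $2^{d-1}$ of the $2^d-1$ halves. Averaging gives $h\ge\mu(X)2^{d-1}/(2^d-1)$, which is (i).

For (ii), assume $c'\ne c$. The halves $X_{c'}$ and $X_{c+c'}$ agree outside $X_c$, and each point of $X_c$ lies in exactly one of them. Therefore
$$
2\mu(X_{c'}\setminus X_c)+h=\mu(X_{c'})+\mu(X_{c+c'})\le2h.\qquad\blacksquare
$$

Fix weights $p_r\ge0$ on $G_d$. The *residual weight* of a set is the total weight of its uncovered resources. This is the utility of selecting it.

*The sequence of halves.* For $t=1,\dots,m$, let $H_t$ be a half of maximum residual weight $h_t$ once $H_1,\dots,H_{t-1}$ are covered. Then $h_1\ge\dots\ge h_m\ge0$. We will assign distinct agents to these $m$ steps so that $H_t$ is a best response at step $t$.

A free agent can be assigned to any step. An owner can be assigned to step $t$ if its territory has residual weight at most $h_t$ just before that step. In that case we call the owner *eligible* at $t$.

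*Matching steps with owners.* Call step $t$ *final* if none of $H_{t+1},\dots,H_m$ lies in the territory of $H_t$. Final steps correspond bijectively to the territories touched by the sequence. There are $m$ steps and $m$ territories, so the number of non-final steps equals the number of untouched territories.

We may therefore define a bijection $j$ from steps to owners. If $t$ is final, $j(t)$ owns the territory of $H_t$. Otherwise, $j(t)$ owns an untouched territory. In both cases, the territory of $j(t)$ is not touched after step $t$.

We claim that $j(t)$ is eligible at $t+1$ for all but at most $2^{d-1}$ values of $t<m$. There are three cases.

**(a)** $h_{t+1}\ge2h_m$. The territory of $j(t)$ has the same residual weights before step $t+1$ as before step $m$. Each of its halves therefore has residual weight at most $h_m$. By Lemma 1(i), the territory has residual weight at most $(2-\delta)h_m\le h_{t+1}$. So $j(t)$ is eligible. This case covers every $t$ if $h_m=0$.

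**(b)** $h_t<2h_m$. Then $t$ is final. Otherwise, by Lemma 1(ii), a later step $t'$ in the same territory would have $h_{t'}\le h_t/2<h_m$. By Lemma 1(i), the territory of $j(t)$ has residual weight at most $(1-\delta)h_t$ after step $t$. So $j(t)$ is eligible whenever $h_{t+1}>(1-\delta)h_t$.

Suppose this last inequality fails for $g\ge1$ steps in case (b). Monotonicity gives $h_m<2h_m(1-\delta)^g$. Hence $e^{-\delta g}>1/2$, and $g<1/\delta=2^{d-1}$.

**(c)** $h_t\ge2h_m>h_{t+1}$. This holds for at most one $t$.

The claim follows.

*The order of play.* Assign $j(t)$ to step $t+1$ whenever it is eligible there. Assign free agents to all other steps, including step 1. By the claim, the $2^{d-1}+1$ free agents suffice.

These $m$ moves cover at most $m2^{d-1}$ resources. Exactly $2^{d-1}+1$ agents remain, and each covers at most $2^d-1$ more. The optimum covers all $m(2^d-1)$ resources. Therefore
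$$
\mathrm{Eff}(G_d,\mathcal U)\le\frac{2^{d-1}}{2^d-1}+\frac{2^{d-1}+1}{4^d}\le\frac12+2^{1-d}.
$$

Conversely, $p_r\equiv1$ gives the ordinary greedy algorithm. For monotone submodular welfare it achieves half of the optimum in every order [16]. $\blacksquare$

**Remark.** The bound does not rest on ties. If all weights are positive, then $h_m>0$, and the owners shown to be eligible in cases (a) and (b) strictly prefer a half to their territory. Use only these owners in the first $m$ steps. If distinct subsets also have distinct weights, tied halves have the same uncovered part. The first $m$ moves then cover the same resources under any tie-breaking.

### B. Regions and Samples

The following construction is in the spirit of Feige's partition systems [17]. Fix a welfare rule $w$, write $f=f_w$, and let $K\ge2$ divide $D$.

From now on, a *territory* is a copy of
$$
\Omega=\{x\subseteq\{1,\dots,D\}:\ |x|=D/K\},
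$$
with the rule $w$ on every resource. Its *slices* are the $D$ sets $\{x\in\Omega:t\in x\}$. A *region* consists of $m\ge K$ territories. A *sample* of a region is a union of $K$ slices from $K$ distinct territories of that region.

A sample has as many resources as a territory. In games built from regions we divide welfare by $|\Omega|$, so either kind of action adds at most $w(1)$.

**Lemma 2.**

*(i) Under any rewards, at most $K-1$ territories of a region have a larger total reward than the best sample of that region.*

*(ii) Fix $K$ and $n$. For all sufficiently large $D$, any $J\le n$ samples of a region, with repetitions allowed, generate welfare at most*
$$
m\,f(J/m)+2w(1)J/K.
$$

*Proof.* Every resource lies in a $1/K$ fraction of the slices of its territory. Hence some slice carries at least $1/K$ of the territory's reward. Any $K$ territories thus contain a sample worth at least their average reward, which proves (i).

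For (ii), consider a territory that receives $h\ge1$ slices. Suppose $k$ of them are distinct, with multiplicities $h_1,\dots,h_k$. At a uniformly random resource, the indicators of these $k$ slices converge in law, as $D\to\infty$, to independent Bernoulli variables $B_1,\dots,B_k$ of mean $1/K$. Their law does not depend on which slices were chosen, and there are finitely many multiplicity patterns with $h\le n$. For large $D$, the territory's welfare is therefore at most
$$
\mathbb E\,w\Big(\sum_jh_jB_j\Big)+\frac{w(1)}{K^2}.
$$

A sum of $h_j$ independent copies of $B_j$ is an average of variables distributed as $h_jB_j$. By concavity, replacing each $h_jB_j$ by such a sum cannot decrease the expectation. So the expectation is at most $\mathbb E\,w(\mathrm{Bin}(h,1/K))$.

Couple a Bernoulli variable $B$ and a Poisson variable $P$, both of mean $p=1/K$, so that $B=1$ whenever $P\ge1$. Then
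$$
\mathbb E|B-P|=2(p-1+e^{-p})\le p^2.
$$
Using $h$ independent such pairs, the territory's welfare is at most $f(h/K)+2w(1)h/K^2$. This also holds for $h=0$. The values of $h$ sum to $JK$ over the $m$ territories, so Jensen's inequality gives (ii). $\blacksquare$

### C. Proof of Theorem 2

Fix $w\in\mathcal W$ and integers $z\ge1$ and $K\ge2$. Put
$$
N=K+1,\qquad m=K^3,\qquad J=2z(K^2-K).
$$

*The game.* There are $N$ regions of $m$ territories each. In each region $Y$, label $K^2$ territories with each of the $K$ other regions. A territory of $Y$ with label $Z$ has $z$ owners. Each of them may select that territory, any sample of $Y$, or any sample of $Z$.

Thus each unordered pair $\{Y,Z\}$ has a *group* of $2zK^2$ owners. Each region also has $J$ free agents, whose actions are its samples. Choose $D$ large enough for Lemma 2(ii), with $n$ the total number of agents. If all owners select their territories, the welfare is at least $Nm\,w(z)$.

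*Sequences of samples.* Fix any static design. For each region $Y$, recursively let $S_Y(k)$ be a sample of maximum utility when exactly $S_Y(1),\dots,S_Y(k-1)$ have been selected in $Y$. Call this utility $V_Y(k)$. These sequences are well defined because static rewards in $Y$ depend only on loads in $Y$. We do not assume that $V_Y$ is monotone.

*The order of play.* There are $N$ phases, and all regions are initially *open*. Throughout the phases, the actions selected in each region form an initial segment of its sequence. At the start of phase $t$, every open region has received exactly $(t-1)J$ samples. Phase $t$ has two steps.

1. Among open regions $Z$ and indices $(t-1)J<k\le tJ$, choose a pair minimizing $V_Z(k)$. Let free agents of $Z$ advance its sequence through $S_Z(k-1)$, which takes fewer than $J$ moves. The best sample of $Z$ is now worth $V_Z(k)$. Close $Z$.
2. For each region $Y$ that is still open, let $J$ members of the group $\{Y,Z\}$ select the next $J$ samples of $Y$.

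We check that step 2 can be carried out by best responses. The group has not been used in an earlier phase, so more than $2zK$ of its members are available before each move. By Lemma 2(i), at most $2z(K-1)$ of them own a territory worth more than the best sample of the region containing it. Pick any other member. By the choice of $(Z,k)$, the next sample of $Y$ is worth at least $V_Z(k)$. It is therefore at least as good as every sample of $Y$, every sample of $Z$, and this member's territory.

After the last phase, at most $2zK\binom N2+NJ$ agents remain. They move in any order.

*The welfare.* The region closed in phase $t$ receives at most $tJ$ samples during the phases, and $J/m\le2z/K$. Apply Lemma 2(ii) to each region, and charge $w(1)$ to each remaining agent. The outcome $a$ satisfies
$$
\frac{W(a)}{Nm}\le\frac1N\sum_{t=1}^Nf\Big(\frac{2zt}{K}\Big)+w(1)\Big(\frac{2z(K+2)}{K^2}+\frac zK+\frac{2z}K\Big).
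$$
The right side does not depend on the design, and it tends to $\int_0^1f(2zs)\,ds$ as $K\to\infty$. This proves (3).

For the upper bound in (4), take $z=1$ and
$$
w(j)=(1-C)j+C\min\{j,1\}.\tag{6}
$$
Then $f(s)=(1-C)s+C(1-e^{-s})$, and the integral equals $1-C(1-e^{-2})/2$. $\blacksquare$

### D. Proof of Theorem 3

Let $\alpha$ denote the right side of (5).

*Upper bound.* Fix $w\in\mathcal W$ and $z\ge1$. Take one region with $m=K^2$ territories, with $D$ large enough for Lemma 2(ii). Each territory has $z$ owners, who may select it or any sample. The optimal welfare is at least $m\,w(z)$.

Suppose more than $zK$ agents have not moved. Whatever rewards are posted, Lemma 2(i) shows that one of them has a sample as a best response. The adversary sends that agent, who selects a sample. The last $zK$ agents add at most $w(1)$ each. By Lemma 2(ii),
$$
W(a)/m\le f_w(z)+3zw(1)/K.
$$
Letting $K\to\infty$ gives $\mathrm{Eff}^*_{\rm ad}(\mathcal W)\le\alpha$.

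*A potential for the lower bound.* Fix a game and any point of the walk. Let $y_r$ be the current loads, and let $\mathcal I'$ be the agents that have not moved.

A *plan* $\xi$ gives each $i\in\mathcal I'$ a distribution $\xi_i$ on $\mathcal A_i$. Let $\xi_{ir}$ be the probability that the action of $i$ contains $r$, and put $\ell_r=\sum_{i\in\mathcal I'}\xi_{ir}$. Define
$$
F(\xi)=\sum_r\mathbb E\,w_r\big(y_r+\mathrm{Poi}(\ell_r)\big),\qquad\Psi=\max_\xi F(\xi).
$$
At the start of the walk, using an optimal joint action as the plan gives $\Psi\ge\alpha\max_aW(a)$. At the end, $\Psi$ is the welfare of the outcome. Put $\Lambda=n\sum_rw_r(1)$.

**Lemma 3.** *At any point of the walk and for any $\eta>0$, there are rewards under which every best response of every remaining agent decreases $\Psi$ by at most $n\eta\Lambda$.*

*Proof.* For a plan $\xi$, let $P_r\sim\mathrm{Poi}(\ell_r)$ and set
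$$
\rho^\xi_r=\mathbb E\big[w_r(y_r+P_r+1)-w_r(y_r+P_r)\big]\ge0.\tag{7}
$$
This is the derivative of $F$ with respect to $\ell_r$. For $i\in\mathcal I'$ and $a\in\mathcal A_i$, set
$$
Q^\xi_i(a)=\sum_r\mathbb E\,w_r\big(y_r+\mathbf 1[r\in a]+\mathrm{Poi}(\ell_r-\xi_{ir})\big).
$$
Then $0\le Q_i^\xi(a)\le\Lambda$, since each argument of $w_r$ has mean at most $n$. If $i$ selects $a$, the new potential is at least $Q_i^\xi(a)$, because the other agents may keep their plans. Extend $\rho^\xi(\cdot)$ and $Q_i^\xi(\cdot)$ linearly to distributions over actions.

Let $g$ be concave and linear between integers, and let $s\in[0,1]$. Jensen's inequality gives
$$
\mathbb E\,g(\mathrm{Poi}(s))\le g(s)=(1-s)g(0)+s\,g(1).
$$
Apply this to each resource, with $s=\xi_{ir}$ and $g(j)=\mathbb E\,w_r(y_r+j+\mathrm{Poi}(\ell_r-\xi_{ir}))$. Summing gives
$$
Q_i^\xi(\xi_i)\ge F(\xi).\tag{8}
$$

Now map each plan $\xi$ to the set of plans $\xi'$ in which every $\xi'_i$ maximizes $\rho^\xi(\xi'_i)-\eta Q_i^\xi(\xi'_i)$. This objective is continuous in $\xi$ and linear in $\xi'_i$. The map therefore has a closed graph and nonempty convex values on a product of simplices. By Kakutani's theorem, some plan $\xi$ satisfies
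$$
\rho^\xi(\xi'_i)-\rho^\xi(\xi_i)\le\eta\big(Q_i^\xi(\xi'_i)-Q_i^\xi(\xi_i)\big)\quad\text{for all }i\in\mathcal I'\text{ and all }\xi'_i.\tag{9}
$$
Post the rewards $\rho^\xi$.

If $a$ is a best response of $i$, the left side of (9) is nonnegative at $\xi'_i=a$. Together with (8), this gives
$$
Q_i^\xi(a)\ge Q_i^\xi(\xi_i)\ge F(\xi).
$$
Finally, concavity of $F$ and (9) give, for every plan $\xi'$,
$$
F(\xi')-F(\xi)\le\sum_{i\in\mathcal I'}\big(\rho^\xi(\xi'_i)-\rho^\xi(\xi_i)\big)\le n\eta\Lambda.
$$
So the new potential is at least $F(\xi)\ge\Psi-n\eta\Lambda$. $\blacksquare$

Apply Lemma 3 before each of the $n$ moves. Every outcome then has welfare at least $\alpha\max_aW(a)-n^2\eta\Lambda$. Since $W$ takes finitely many values, a sufficiently small $\eta$ forces the welfare to be at least $\alpha\max_aW(a)$. This proves (5).

*Curvature.* For $w\in\mathcal W_C$, write $w(j)=(1-C)w(1)j+g(j)$. Then $g$ is nondecreasing and concave, $g(0)=0$, and $g(z)\le Cw(z)$.

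Let $P=P_1+\dots+P_z$, where the $P_k$ are independent Poisson variables of mean one. Then
$$
g(P)\ge\frac{g(z)}z\min\{P,z\}\ge\frac{g(z)}z\sum_{k=1}^z\min\{P_k,1\}.
$$
Taking expectations gives $f_w(z)\ge w(z)-g(z)/e\ge(1-C/e)w(z)$. The rule (6) attains equality at $z=1$. $\blacksquare$

### E. Proofs of Corollaries 1 and 2

Associate with a set covering game the market whose items are its resources and whose valuations are $v_i(S)=\max_{a\in\mathcal A_i}|S\cap a|$. Every binary XOS market arises in this way. The two optima agree. A joint action yields an allocation by giving each covered resource to one of its users. Conversely, an allocation yields a joint action by choosing a maximizing $a$ for each buyer.

*Upper bounds.* Given prices $\pi_r$, put $\rho_r=\max\{1-\pi_r,0\}$ for unsold items and $\rho_r=0$ for sold items. The largest surplus available to buyer $i$ is $\max_{a\in\mathcal A_i}\rho(a)$. For any maximizing $a$, it is attained by the bundle $\{r\in a:\rho_r>0\}$.

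Thus every walk under these rewards gives a valid run of the market. The market's welfare is the number of items sold, which is at most the number of resources covered.

With static prices, every covered item is either sold or has $\pi_r\ge1$. The rewards are then exactly those of the weighted greedy design with $p_r=\max\{1-\pi_r,0\}$, and Theorem 1 gives the bound $1/2$. With revised prices, the rewards form an adaptive design, and Theorem 3 with $\mathcal W=\{w_{\rm sc}\}$ gives the bound $1-1/e$.

*Lower bounds.* By [6], every XOS market has static item prices that achieve half of the optimal welfare in every order. This completes Corollary 1.

For Corollary 2, use the design of Theorem 3. Its rewards (7) equal zero on covered resources and $e^{-\ell_r}\in(0,1]$ on uncovered ones. Post the price $1-\rho_r/2\in[1/2,1)$ on each unsold item. Because these prices lie strictly between $0$ and $1$, every optimal bundle is exactly the unsold part of an action of maximum reward. Hence the items sold are the resources covered, and their number is at least $1-1/e$ times the optimum. $\blacksquare$
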